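\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\last}{last}

\title{Replicable Online Learning:\\ The Minimax Regret up to Constant Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial replicability, introduced by Ahmadi, Bhandari and Blum. Costs are drawn from time-varying distributions, and two runs of the learner on independent draws must produce the same sequence of actions with probability $1-\rho$. For $n\ge2$ experts, $T$ rounds and $\rho\le1/10$, we prove that the minimax regret is, up to absolute constant factors,
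\[
\min\left\{T,\ \frac{\sqrt T\log^2 n}{\rho}+\min\left\{\frac{(T\log n)^{3/4}}{\sqrt\rho},\ \frac{\sqrt T\log^{3/2}n}{\rho^2}\right\}\right\}.
\]
Ahmadi et al.\ proved an upper bound of $\widetilde O((T\log n)^{5/6}\rho^{-1/3})$ and a lower bound of $\Omega(\sqrt{T\log n}/\rho)$. They asked whether regret $O(\sqrt T)$ is achievable for fixed $\rho$. We show that it is, with no logarithmic factor in $T$, and that the accompanying dependence on the number of experts is $\log^2n$. The lower bound separates adversarial from iid-replicability even for constant $\rho$. We also obtain improved bounds for online linear optimization.
\end{abstract}

\section{Introduction}

An experiment is easier to trust if repeating it on new data gives the same outcome. Impagliazzo et al.~\cite{ILPS} (see also \cite{GKM}) made this a property of algorithms: two runs that share their internal randomness, but receive independent samples, should return the same output with probability at least $1-\rho$.

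Ahmadi, Bhandari and Blum~\cite{ABB} extended the requirement to online learning in a changing environment. An oblivious adversary fixes distributions $\mathcal D_1,\dots,\mathcal D_T$, and the cost vector of round $t$ is drawn from $\mathcal D_t$. The learner is \emph{adversarially $\rho$-replicable} if two runs on independent draws agree in all $T$ rounds with probability at least $1-\rho$. It must also have low expected regret on every cost sequence.

For $n$ experts, they achieved regret $\widetilde O((T\log n)^{5/6}\rho^{-1/3})$ and proved a lower bound of $\Omega(\min\{T,\sqrt{T\log n}/\rho\})$. They left open whether the optimal regret for fixed $\rho$ is $O(\sqrt T)$ or $\omega(\sqrt T)$. The dependence on $\log n$ was open as well. It matters as much as the dependence on $T$ when the experts form an exponentially large class.

\subsection{Our Contributions}

Let $K^*(T,n,\rho)$ be the smallest worst-case regret of an adversarially $\rho$-replicable algorithm for $n$ experts. Write $L=\lceil\log_2n\rceil$ and
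\[
K_{\rm sel}=\frac{L^2\sqrt T}{\rho},\qquad
K_{\rm trend}=\min\left\{\frac{(LT)^{3/4}}{\sqrt\rho},\ \frac{L^{3/2}\sqrt T}{\rho^2}\right\}.
\]

\begin{theorem}\label{thm:main}
For all $T\ge1$, $n\ge2$ and $0<\rho\le1/10$,
\[
K^*(T,n,\rho)=\Theta\big(\min\{T,\ K_{\rm sel}+K_{\rm trend}\}\big),
\]
with absolute implied constants.
\end{theorem}

The first term is the price of repeatedly \emph{selecting} a good expert from a large class. The second is the price of following \emph{trends} in the costs. For fixed $\rho$ the first term dominates, and the minimax regret is $\Theta(\min\{T,\sqrt T\log^2n\})$. In general, regret $o(T)$ is possible exactly when $T\rho^2/\log^4n\to\infty$. We now outline the proof.

\subsubsection{An Adversarially $\rho$-Replicable Algorithm for Two Experts}

\paragraph{Smoothing on a dyadic schedule.}
In place of blocks of a fixed length, we follow the cumulative cost with a tolerance that is tighter at times divisible by a larger power of two. The follower can react at once to a large movement. Yet it moves only at a sparse set of times, along which the sampling noise has small total variation. This avoids a union bound over time.

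\paragraph{Profiting from oscillation.}
The follower lags, and the lag is costly when the costs oscillate. We offset it by running a non-replicable trend follower with probability $O(\rho)$. On oscillating inputs the latter has negative regret.

\begin{theorem}[Informal; see Theorem~\ref{thm:duel}]
For two experts and fixed $\rho$, regret $O(\sqrt T)$ is achievable. The algorithm also keeps half of the largest lead that the second expert has ever held over the first, up to the same additive loss.
\end{theorem}

\subsubsection{An Optimal Algorithm for the Experts Problem}

A sample from the exponential weights with learning rate $\eta$ fails to replicate with probability about $\eta\sqrt T$. We can afford only $O(L)$ samples at each learning rate, far fewer than the number of times the learner may have to switch. We therefore work in epochs. Each epoch draws a constant number of experts and combines them with the two-expert algorithm. We show that an epoch which ends early \emph{beats} exponential weights by $\Omega(1/\eta)$ on average. After $O(L)$ epochs these profits pay for a restart with half the learning rate, so the failure probabilities form a geometric series.

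\begin{theorem}[Informal; see Theorem~\ref{thm:upper} and Corollary~\ref{cor:olo}]
Regret $O(K_{\rm sel}+K_{\rm trend})$ is achievable for $n$ experts. For online linear optimization in dimension $d$ with diameter $D$ and fixed $\rho$, regret $O(D\min\{\sqrt T d^2\log^2(2T),\ T^{5/6}\log^{2/3}(2d)\})$ is achievable.
\end{theorem}

For fixed $\rho$, the bound of \cite{ABB} for online linear optimization is $\widetilde O(DT^{5/6}d^{1/6})$.

\subsubsection{Lower Bounds on Regret}

To force $K_{\rm sel}$, we give the experts exponentially distributed advantages and remove a random half of them in each of $\Theta(L)$ stages. The learner must keep selecting new experts. The difficulty is that all selections use the same data, so the learner might arrange for their failures to coincide. We rule this out by showing that the random removals shrink the usefulness of an earlier failure geometrically. To force $K_{\rm trend}$, we use blocks with independent random drifts.

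\begin{theorem}[Informal; see Theorems~\ref{thm:sel} and~\ref{thm:trend}]
Every adversarially $\rho$-replicable algorithm has regret $\Omega(\min\{T,K_{\rm sel}\})$ and $\Omega(\min\{T,K_{\rm trend}\})$.
\end{theorem}

For iid-replicability and fixed $\rho$, \cite{ABB} achieve regret $\sqrt T\log n\cdot\mathrm{poly}(\log\log T)$. Time-varying distributions therefore cost a further factor of $\log n$, up to those $\log\log T$ terms.

\subsection{Further Related Work}

The closest work is \cite{ABB}, whose bounds are, to our knowledge, the best published for this model. Work on replicable bandits, such as \cite{EKK,DB}, concerns fixed distributions.

Our algorithms use several known ideas. Lazy resampling comes from \cite{KV,GVW}, and correlated sampling was brought to replicability in \cite{GKM,BGH}. A follower with constant tolerance is the play operator of hysteresis theory~\cite{KrP}, and our variation estimate is a dyadic chaining argument. Chains of two-expert algorithms appear in \cite{KP}, and guarantees against a running maximum in \cite{Daw}. Small pools of experts are used in memory-bounded learning~\cite{PZ}, and resampling triggered by a threshold test in private learning~\cite{AFKT}.

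Lower bounds for replicability go back to the coin problem~\cite{ILPS}. Bun et al.~\cite{BGH} show that a single replicable selection needs a number of samples nearly quadratic in $\log n$, and Hopkins et al.~\cite{HIK} relate replicability to isoperimetry. Theorem~\ref{thm:sel} cuts off a smoothed indicator, as in \cite{Nee}. It also combines integration by parts with orthogonality of scores, as Deb and Banerjee~\cite{DB} do for bandits. Its new ingredients are the random removals and the accounting of failures by their age. Theorem~\ref{thm:trend} uses the $\log n$ phases of \cite{ABB}, a block construction as in \cite{AT}, and the ``phantom run'' of Banihashem et al.~\cite{BBE}.

\subsection{Further Directions \& Open Questions}

As in \cite{ABB}, regret is measured in expectation and $T$ is known. The $\rho^{-2}$ branch of our upper bound relies on negative regret in rare runs, so the optimal high-probability bound may be different. We do not determine the optimal dependence on the dimension in online linear optimization. Our constants are large, and we make no claim about running time.

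\section{Model}

\paragraph{Experts Problem.}
In round $t$ the learner chooses $a_t\in[n]$ and then sees $c_t\in[0,1]^n$. We write $a_t(S,R)$ for its choice on the sequence $S=(c_1,\dots,c_T)$ with internal randomness $R$. Its worst-case regret is
\[
\sup_S\Big(\E_R\sum_tc_t(a_t(S,R))-\min_i\sum_tc_t(i)\Big).
\]

\paragraph{Online Linear Optimization.}
The actions form a set $\mathcal A\subset\mathbb R^d$ of $\ell_1$ diameter $D$. The cost of $a$ is $a\cdot c_t$, where $\|c_t\|_1\le1$.

\paragraph{Adversarial Online Replicability.}
An algorithm is adversarially $\rho$-replicable if, for all $\mathcal D_1,\dots,\mathcal D_T$ and independent $S,S'\sim\bigotimes_t\mathcal D_t$,
\[
\Pr_{S,S',R}[\forall t:\ a_t(S,R)=a_t(S',R)]\ge1-\rho.
\]
It is iid $\rho$-replicable if this holds whenever the $\mathcal D_t$ are equal.

\paragraph{Notation.}
The letter $C$ denotes an absolute constant that may change between occurrences. A \emph{path} is a real sequence $x_0=0,x_1,\dots,x_H$. For any sequence we put
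\[
\Delta x_t=x_t-x_{t-1},\qquad \var_t(x)=\sum_{1\le s\le t}|\Delta x_s|,\qquad x^*_t=\max_{0\le s\le t}x_s.
\]
We fix a smooth nondecreasing function $h$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

A \emph{noisy path} $x$ has independent increments in $[-1,1]$. We write $\bar x=\E x$ and $\xi=x-\bar x$. A bar over any other quantity means that it is computed from the mean input. To compare $x$ with $\bar x$, we use the input $\bar x+\lambda\xi$ for $\lambda\in[0,1]$ and denote $d/d\lambda$ by a dot. Every quantity $f$ that we differentiate is Lipschitz in $\lambda$, so
\[
\var_t(f-\bar f)\le\int_0^1\var_t(\dot f)\,d\lambda.
\]
Two Lipschitz functions have equal derivatives at almost every point where they agree. We may therefore differentiate a formula defined by cases by differentiating the case in force. All statements about derivatives are for almost every $\lambda$.

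\section{Smoothing Trajectories}

This section provides a way to smooth a path, and a way to turn a smoothed path into replicable decisions.

\subsection{Followers}

Given widths $\omega_t\ge0$, the \emph{follower} $\tilde y$ of a path $y$ starts at $0$, and $\tilde y_t$ is the point of $[y_t-\omega_t,y_t+\omega_t]$ nearest to $\tilde y_{t-1}$. A \emph{move} is a time $t$ with $\Delta\tilde y_t\ne0$. Let $\last(t)$ be the last move in $[1,t]$, or $0$ if there is none. Then
\begin{equation}\label{eq:follow}
|\tilde y_t-y_t|\le\omega_t,\qquad \var_t(\tilde y)\le\var_t(y),\qquad \dot{\tilde y}_t=\dot y_{\last(t)}.
\end{equation}
For the second claim, sum the inequality $|y_t-\tilde y_t|+|\Delta\tilde y_t|\le|y_{t-1}-\tilde y_{t-1}|+|\Delta y_t|$. The third holds because $\tilde y_s=y_s\pm\omega_s$ at a move $s$. It also holds for the running maximum $y^*$, with its own moves. If $y$ is nondecreasing, then so is $\tilde y$, and $\tilde y\le y$. If the width is constant, then $\Delta\tilde y_t$ lies between $0$ and $\Delta y_t$.

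Let $B\le H$ be powers of two, and put $k_0=H/B$. We write $\Sm_{w,B}(y)$ for the follower with widths
\[
\omega_t=w\left(1-\big(\gcd(t,B)/B\big)^{1/8}\right).
\]
For $0\le j\le\log_2B$, split $(0,H]$ into consecutive half-open intervals of length $B2^{-j}$, the \emph{cells of level $j$}. A set $Q\subseteq\{0,\dots,H\}$ is \emph{$k$-thin} if it meets at most $k2^{j/8}$ cells of level $j$, for every $j$.

Adding $N$ points to a $k$-thin set gives a $(k+N)$-thin set. Its image under any map $\last$ is $2k$-thin, because $\last$ sends a cell $(s,s']$ into $(s,s']\cup\{\last(s)\}$.

\begin{lemma}\label{lem:moves}
The moves of $\Sm_{w,B}(y)$ in $(s,t]$ form a $C(k_0+v/w)$-thin set, where $v=\var_t(y)-\var_s(y)$.
\end{lemma}

\begin{proof}
Call a cell \emph{busy} if it contains a move other than its right endpoint. Let $s'$ be the left endpoint of a busy cell of level $j$, and let $u$ be its first move. Then $|y_u-\tilde y_{s'}|>\omega_u$, so
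\[
|y_u-y_{s'}|\ge\omega_u-\omega_{s'}\ge w\big(2^{-j/8}-2^{-(j+1)/8}\big).
\]
Hence at most $2+C2^{j/8}v/w$ busy cells of level $j$ meet $(s,t]$. A move at the right endpoint of a level-$j$ cell is either a multiple of $B$ or the midpoint of a busy cell of smaller level. So at most $k_0+\sum_{j'\le j}(2+C2^{j'/8}v/w)$ cells of level $j$ contain a move in $(s,t]$.
\end{proof}

Let $\var_Q(\xi)$ be the sum of $|\xi_{t'}-\xi_t|$ over consecutive elements $t<t'$ of $Q\cup\{0\}$. Write $\xi(J)$ for the increment of $\xi$ over a cell $J$, and define
\[
\|\xi\|_B^4=\sum_j2^{j/2}\sum_{J\text{ of level }j}\xi(J)^4.
\]

\begin{lemma}\label{lem:thin}
If $Q$ is $k$-thin and $k\ge k_0$, then $\var_Q(\xi)\le Ck^{3/4}\|\xi\|_B$. For a noisy path, $\E\|\xi\|_B^4\le Ck_0B^2$.
\end{lemma}

\begin{proof}
Start with the cells of level $0$, and repeatedly bisect each cell of length above $1$ that meets $Q$. The resulting partition has all of $Q$ among its endpoints. It uses at most $2k2^{j/8}$ cells of level $j$. By H\"older's inequality,
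\[
\var_Q(\xi)\le\sum_j(2k2^{j/8})^{3/4}\,2^{-j/8}\|\xi\|_B\le Ck^{3/4}\|\xi\|_B.
\]
Fact~\ref{fact:hoeff} gives $\E\xi(J)^4\le C|J|^2$, so $\E\|\xi\|_B^4\le Ck_0B^2\sum_j2^{-j/2}$.
\end{proof}

\subsection{Switches}

A \emph{switch} is a random bit driven by a path $\psi$ with values in $[0,1]$. Put $z_t(0)=\cos(\pi\psi_t/2)$ and $z_t(1)=\sin(\pi\psi_t/2)$. The bit starts at $0$. At time $t$ it leaves its current state $e$ exactly when a fresh uniform variable in $(0,1)$ exceeds $(z_t(e)/z_{t-1}(e))^2$. By induction, it is in state $e$ at time $t$ with probability $z_t(e)^2$.

For two sequences, write
\[
e_t(\psi,\psi')=|\Delta\psi_t-\Delta\psi'_t|+|\psi_{t-1}-\psi'_{t-1}|\,|\Delta\psi'_t|.
\]
If $\varphi$ is a fixed function with bounded first and second derivatives, the mean value theorem gives
\begin{equation}\label{eq:compose}
e_t(\varphi(\psi),\varphi(\psi'))\le Ce_t(\psi,\psi').
\end{equation}

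\begin{lemma}\label{lem:switch}
Switches driven by $\psi$ and $\psi'$ with the same randomness disagree at some time up to $t$ with probability at most $C\sum_{s\le t}e_s(\psi,\psi')$. For the two ends of a family that is Lipschitz in $\lambda\in[0,1]$, this probability is at most
\[
C\int_0^1\sum_{s\le t}\big(|\Delta\dot\psi_s|+|\dot\psi_{s-1}||\Delta\psi_s|\big)\,d\lambda.
\]
\end{lemma}

\begin{proof}
Fix a state and drop it from the notation. Both switches occupy it at time $s-1$ with probability at most $\min\{z_{s-1},z'_{s-1}\}^2\le z_{s-1}z'_{s-1}$. The map $u\mapsto\min\{1,u\}^2$ is $2$-Lipschitz for $u\ge0$. So the switches separate from this state at time $s$ with probability at most
\[
2|z_sz'_{s-1}-z'_sz_{s-1}|\le2e_s(z,z').
\]
Now \eqref{eq:compose} gives the first claim. The disagreement probability satisfies the triangle inequality. Its value between the parameters $0$ and $\lambda$ is therefore Lipschitz in $\lambda$, and the first claim bounds its derivative by $C$ times the stated integrand.
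\end{proof}

\section{Adversarially $\rho$-Replicable Learning with Two Experts}

A \emph{duel} combines two online streams of experts, the \emph{incumbent} and the \emph{challenger}, by following one of them in each round. Let $x_t$ be the cumulative cost of the incumbent minus that of the challenger. The \emph{gain} of the duel is the cumulative cost of the incumbent minus that of the duel. Our benchmark is
\[
F_t(x)=\max\{x_t,\ x^*_t/2\}\ \ge\ \max\{x_t,0\}.
\]
The parameters are a horizon $H$ (a power of two), a scale $r>0$ and a probability $\alpha\in(0,1]$. For an absolute constant $\kappa_0\le1/32$ chosen below, put
\[
\kappa=\kappa_0\max\{\alpha,r/H\},\qquad w=\kappa r.
\]
We assume that $w\ge\sqrt H$.

\begin{algo}[$\textsc{Duel}(H,r,\alpha)$]\label{alg:duel}
If $r\ge H$, always follow the incumbent. Otherwise, let $k_0$ be the least power of two that is at least $\kappa^{-2}$, and let $B=H/k_0$. (Here $\kappa^{-2}\le r^2/H\le H$.)
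\begin{enumerate}
\item For $l=0,1,\dots$, let $y^l$ be the follower of $x$ with constant width $u_l=w(1+2^{-l})$. Put $V^l_t=\var_t(y^l)$ and $V_t=\sum_l\mu_lV^l_t$, where the weights $\mu_l=15\cdot16^{-l-1}$ sum to $1$.
\item Put $\tilde y=\Sm_{w,B}(y^0)$ and $\tilde V=\Sm_{w,B}(V)$, and define
\[
v_t=\tilde y_t-\tilde y^*_t/2,\qquad r_t=r+\kappa\tilde V_t,\qquad \psi_t=h(v_t/r_t).
\]
\item Choose the mode once, at the start. With probability $1-\alpha$ use \emph{normal mode}: follow the challenger in round $t+1$ if the switch driven by $\psi$ equals $1$ at time $t$.
\item Otherwise use \emph{scout mode}: follow the challenger in round $t+1$ with probability $\frac12+\frac12\sum_l\mu_l(x_t-y^l_t)/u_l$.
\end{enumerate}
\end{algo}

\begin{theorem}[Regret and Replicability Guarantees of \textsc{Duel}]\label{thm:duel}
There is an absolute constant $C_1$ such that the following hold when $w\ge\sqrt H$.
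\begin{enumerate}
\item[(a)] For every path $x$ with increments in $[-1,1]$ and every $t\le H$, the expected gain at time $t$ is at least $F_t(x)-C_1r$.
\item[(b)] For a noisy path $x$, the normal-mode runs on $x$ and $\bar x$ with the same randomness differ with probability at most $C\sqrt H/w$.
\end{enumerate}
\end{theorem}

The case $r\ge H$ is trivial. Assume $r<H$, so that $\kappa\le1/32$. We have $|\tilde y_s-x_s|\le3w$ and $|\Delta v_s|\le|\Delta\tilde y_s|\le7w\le r$.

Fix $t$. Let $s_0$ be the last time $s\in[0,t]$ with $|v_s|\le r_s$, and put $t_0=\min\{s_0+1,t\}$. Then $|v_{t_0}|\le2r_{t_0}$. If $t_0<t$, then either $v_s>r_s$ throughout $[t_0,t]$, or $v_s<-r_s$ throughout $[t_0,t]$. We show that normal mode loses, and scout mode wins, an amount proportional to $V_{t_0}$.

\begin{lemma}\label{lem:normal}
In normal mode the expected gain is at least $F_t(x)-C_0(r+\kappa V_{t_0})$, where $C_0$ does not depend on $\kappa_0$.
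\end{lemma}

\begin{proof}
Let $g=\sin^2(\pi h/2)$ and $q_s=g(v_s/r_s)$. Summation by parts gives the expected gain as
\begin{align*}
\sum_{s\le t}q_{s-1}\Delta x_s
&=\sum_{s\le t}q_s\Delta\tilde y_s-\sum_{s\le t}\Delta q_s(x_s-\tilde y_{s-1})+q_t(x_t-\tilde y_t)\\
&\ge\sum_{s\le t}q_s\Delta\tilde y_s-4w\var_t(q)-3w.
\end{align*}
The sequence $q$ is constant on $[t_0,t]$. The map $(v,r')\mapsto g(v/r')$ is $C/r$-Lipschitz for $r'\ge r$. By \eqref{eq:follow} and $V^0\le2V$, we get $w\var_t(q)\le C\kappa V_{t_0}$.

For $t_0<s\le t$ we have $q_s\Delta\tilde y_s=\Delta F_s(\tilde y)$. Indeed, on $[t_0,t]$ either $q=1$ and $F(\tilde y)=\tilde y$, or $q=0$ and $F(\tilde y)=\tilde y^*/2$ is constant.

For $s\le t_0$, use $G(v,r')=\int_0^vg(u/r')\,du$. This function is convex in $v$, nonincreasing in $r'$, and at least $v^+-r'$. Hence $G(v_s,r_s)-G(v_{s-1},r_{s-1})\le q_s\Delta v_s$, and
\[
\sum_{s\le t_0}q_s\Delta v_s\ge v_{t_0}^+-r_{t_0}.
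\]
Also $\sum_{s\le t_0}(1-q_s)\Delta\tilde y^*_s\le2r_{t_0}$, because a nonzero term requires $\tilde y^*_s=2v_s<2r_s$. Since $\tilde y=v+\tilde y^*/2$ and $F(\tilde y)=v^++\tilde y^*/2$, we conclude that
\[
\sum_{s\le t}q_s\Delta\tilde y_s\ge F_t(\tilde y)-2r_{t_0}\ge F_t(x)-3w-2(r+\kappa V_{t_0}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:scout}
In scout mode the expected gain is at least $F_t(x)+V_{t_0}/8-Cr$.
\end{lemma}

\begin{proof}
Fix $l$ and let $z=x-y^l$. Then $|\Delta z_s|\le1$, $z_s\Delta y^l_s=u_l|\Delta y^l_s|$ and $\sum_{s\le t}z_s\Delta z_s\ge z_t^2/2\ge0$. Therefore
\[
\sum_{s\le t}z_{s-1}\Delta x_s\ge\sum_{s\le t}z_s\Delta x_s-H\ge u_lV^l_t-H.
\]
Let $U^l=(y^l+V^l)/2$ be the total upward movement of $y^l$. Since $H/w\le w\le r$, the expected gain is at least $\sum_l\mu_lU^l_t-Cr$.

The difference $U^l_s-F_s(y^l)$ is nondecreasing, because $\Delta F_s(y^l)\le(\Delta y^l_s)^+$. The paths $y^l$ and $\tilde y$ differ by at most $5w$, so $|y^l-(y^l)^*/2|\le3r_{t_0}$ at time $t_0$. As $0\le(y^l)^*\le U^l$, this gives
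\[
F_{t_0}(y^l)\le U^l_{t_0}/2+3r_{t_0},\qquad U^l_{t_0}\ge(V^l_{t_0}-3r_{t_0})/2.
\]
Thus $U^l_t-F_t(y^l)\ge V^l_{t_0}/4-4r_{t_0}$. Average over $l$, and use $F_t(y^l)\ge F_t(x)-2w$ and $4r_{t_0}\le4r+V_{t_0}/8$.
\end{proof}

The next lemma explains the use of many widths: the changes of direction of $y^l$ are counted by the variation of $y^{l+1}$.

\begin{lemma}\label{lem:sens}
Let $Y=k_0^{3/4}\|\xi\|_B$. For every $t$, we have $|\dot v_t|\le2\|\xi\|_\infty$ and
\[
\var_t(\dot v)+\var_t(\dot{\tilde V})\le C(r_t/r)^{3/4}\,Y.
\]
\end{lemma}

\begin{proof}
We have $V_t/w\le1+r_t/(\kappa^2r)$. By Lemma~\ref{lem:moves}, the moves of $\tilde y$ and of $\tilde V$ up to time $t$ form $k$-thin sets, where $k=Ck_0r_t/r\ge V_t/w$.

Applying \eqref{eq:follow} twice shows that $\dot{\tilde y}$ runs through the values of $\xi$ on a $2k$-thin set, in order. The derivative of $\tilde y^*$ runs through a subsequence of these values. Lemma~\ref{lem:thin} now gives both claims about $\dot v$.

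Let $Q$ be the set of moves of $\tilde V$ up to $t$. Then $\var_t(\dot{\tilde V})\le\sum_l\mu_l\var_Q(\dot V^l)$. Call a move $s$ of $y^l$ a \emph{turn} if its next move $s'\le t$ has the opposite sign, and let $P_l$ be the set of turns. At a turn $|x_s-x_{s'}|\ge2u_l$, so $y^{l+1}$ varies by at least $2(u_l-u_{l+1})=w2^{-l}$ on $[s,s']$. Hence
\[
|P_l|\le2^lV^{l+1}_t/w\le C\,32^lk.
\]
With $\last$ referring to $y^l$, we have
\[
\dot V^l_s=\sum_{\text{moves }u\le s}\operatorname{sign}(\Delta y^l_u)\,(\xi_u-\xi_{\last(u-1)}).
\]
This sum telescopes between turns. Therefore
\[
\var_Q(\dot V^l)\le\var_{\last(Q)\cup P_l}(\xi)\le C(32^lk)^{3/4}\|\xi\|_B.
\]
Finally, $\sum_l\mu_l32^{3l/4}\le\sum_l2^{-l/4}<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:duel}]
\emph{Regret analysis.} Choose $\kappa_0=\min\{1/32,1/(8C_0)\}$. By Lemmas~\ref{lem:normal} and~\ref{lem:scout}, the expected gain is at least
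\[
F_t(x)-Cr+(\alpha/8-C_0\kappa)V_{t_0}.
\]
If $\kappa=\kappa_0\alpha$, the last term is nonnegative. Otherwise $\kappa V_{t_0}\le\kappa H\le r$. This proves (a).

\emph{Replicability analysis.} The first and second derivatives of $(v,r')\mapsto h(v/r')$ are at most $C/r'$ and $C/r'^2$ in absolute value. Hence
\[
|\Delta\dot\psi_t|+|\dot\psi_{t-1}||\Delta\psi_t|
\le C\,\frac{|\Delta\dot v_t|+|\Delta\dot r_t|}{r_{t-1}}
+C\,\frac{(|\Delta v_t|+\Delta r_t)(|\dot v_{t-1}|+|\dot r_{t-1}|)}{r_{t-1}^2}.
\]
Also $r_{t-1}\ge r_t/2$, since $\Delta r_t\le\kappa(1+w)\le r$.

For $j\ge0$, consider the times with $2^jr\le r_t<2^{j+1}r$. Over these times, $\sum(|\Delta v_t|+\Delta r_t)\le C2^jr/\kappa$. Lemma~\ref{lem:sens} gives $\sum(|\Delta\dot v_t|+|\Delta\dot r_t|)\le C2^{3j/4}Y$ and $|\dot r_{t-1}|\le C\kappa2^{3j/4}Y$. These times therefore contribute at most
\[
C2^{-j/4}\,Y/r+C2^{-j}\,\|\xi\|_\infty/w.
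\]
Sum over $j$ and apply Lemma~\ref{lem:switch}. Since $\E Y\le Ck_0\sqrt B\le C\sqrt H/\kappa$ and $\E\|\xi\|_\infty\le C\sqrt H$, part (b) follows.
\end{proof}

\section{Experts}

We now combine duels into an algorithm for $n$ experts. Fix the absolute constants
\[
\beta=e^{-7}/8,\qquad \gamma=\beta/100,\qquad \eps=\gamma/32,
\]
and an integer $m$ with $(1-e^{-10}\eps)^m\le\eps$. Let $K=C_2(K_{\rm sel}+K_{\rm trend})$, where $C_2$ is a large constant chosen last. Let $H$ be the power of two in $[T/L,2T/L)$, and put $\alpha=\rho/(8m)$. If $K\ge T$, we play a fixed expert. So assume $K<T$.

\begin{algo}[Exponential weights with small pools]\label{alg:main}
Run phases $\nu=0,1,\dots$ until round $T$. A phase consists of $N=\lceil16L/\gamma\rceil$ epochs. Phase $\nu$ uses
\[
\eta=2^{-\nu}L/K,\qquad r=\eps/(2mC_1\eta).
\]
Within an epoch, count time from its start, and let $H'$ be the smaller of $H$ and the number of rounds left.
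\begin{enumerate}
\item \emph{Sample.} Let $p(i)\propto\exp(-\eta\cdot\text{cost of $i$ in the earlier epochs of this phase})$. Draw $b,i_1,j_1,\dots,i_m,j_m$ independently from $p$ by correlated sampling (Fact~\ref{fact:cs}).
\item \emph{Monitor.} After each round $t$, update
\begin{gather*}
y_t(i)=\eta\sum_{s\le t}(c_s(b)-c_s(i)),\qquad M_t(i)=y^*_t(i),\qquad \tilde M(i)=\Sm_{1/10,H}(M(i)),\\
A_t(i)=p(i)e^{\tilde M_t(i)},\qquad \Lambda_t=\sum_iA_t(i).
\end{gather*}
\item \emph{Recruit.} For each $l\in[m]$, take independent exponential variables $E^l_{t,i}$ of mean $1$. Let $(\sigma_l,k_l)$ be the lexicographically first pair $(t,i)$ with $E^l_{t,i}<\Delta A_t(i)$. The $l$-th recruit stream plays $b$ through round $\sigma_l$ and $k_l$ afterwards. It keeps playing $b$ if no such pair appears.
\item \emph{Play.} For each $l$, run one duel with incumbent $j_l$ and challenger $i_l$, and one with incumbent $b$ and the $l$-th recruit stream as challenger. Merge these $2m$ streams by a chain of $2m-1$ further duels, and play the result. Every duel is $\textsc{Duel}(H,r,\alpha)$.
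\item \emph{Stop.} The epoch ends at the first time $\tau$ at which a switch driven by $h(\Lambda_t-2)$ equals $1$, or at time $H'$ if that comes first.
\end{enumerate}
Each of the $4m-1$ duel positions draws its mode independently, once for the whole run. All other randomness is fresh.
\end{algo}

\begin{theorem}[Regret and Replicability Guarantees of Algorithm~\ref{alg:main}]\label{thm:upper}
For every $\rho\in(0,1]$, Algorithm~\ref{alg:main} is adversarially $\rho$-replicable and has worst-case regret at most $2K$.
\end{theorem}

In phase $\nu$, the choice of $K$ gives
\begin{equation}\label{eq:params}
\eta\sqrt T\le\frac{2^{-\nu}\rho}{C_2L},\qquad
\frac{\sqrt H}{w}\le C2^{-\nu}\min\left\{\frac{\sqrt{TL}}{\rho K},\frac{T^{3/2}\sqrt L}{K^2}\right\}\le\frac{C2^{-\nu}\rho}{C_2L}.
\end{equation}
For large $C_2$ we thus have $\eta\sqrt T\le1/10$ and $w\ge\sqrt H$. Since $\tilde M_t\le M_t\le\tilde M_{t-1}+0.2$,
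\begin{equation}\label{eq:mass}
\Lambda_t\le\sum_ip(i)e^{M_t(i)}<4\qquad\text{whenever }\Lambda_{t-1}<3.
\end{equation}
This applies at $t=\tau$, because the switch equals $1$ once $\Lambda\ge3$. Conversely, $\tau<H'$ implies $\Lambda_\tau>2$.

\subsection{The Profit of an Epoch}

Fix the costs and the start of an epoch. Let
\[
\Phi=-\frac1\eta\ln\sum_ip(i)\exp\Big(-\eta\sum_{s\le\tau}c_s(i)\Big).
\]
The \emph{score} of a stream is $\eta(\Phi-\text{its cost in the epoch})$. Let $u(i)$ be the score of expert $i$. Then $\sum_ip(i)e^{u(i)}=1$ and $u(i)=u(b)+y_\tau(i)$. By \eqref{eq:mass}, $u(b)\ge-2$.

Define $D_t(i,j)=\max_{0\le s\le t}(y_s(i)-y_s(j))$, which does not depend on $b$. The two duels with index $l$ have benchmarks at least as large as the two terms of
\[
\Gamma_l=\max\Big\{u(j_l)+\tfrac12D_\tau(i_l,j_l),\quad u(b)+\tfrac12\max_{\sigma_l\le s\le\tau}\big(y_s(k_l)-y_{\sigma_l}(k_l)\big)\Big\}.
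\]
The inner maximum is $0$ if nobody is recruited by time $\tau$. In particular, $\Gamma_l\ge u(b)\ge-2$.

Call a time $t\le H'$ \emph{late} if $\Pr_{i,j\sim p}[D_t(i,j)>1/4]\ge\beta$, and let $t^\circ$ be the last time that is not late. Call $b$ \emph{typical} if $\Pr_{i\sim p}[D_{t^\circ}(i,b)>1/4]\le2\beta$. By Markov's inequality, $b$ is typical with probability at least $1/2$. Call $(b,\tau)$ \emph{good} if $b$ is typical and $\tau<H'$.

\begin{lemma}\label{lem:slot}
Condition on $(b,\tau)$. With probability at least $e^{-10}\eps$, we have $\Gamma_l\ge\gamma$ if $(b,\tau)$ is good, and $\Gamma_l\ge-5\eps$ otherwise.
\end{lemma}

\begin{proof}
The variables $i_l$, $j_l$ and $E^l$ are independent of $(b,\tau)$. We may assume $u(b)<1$, since otherwise $\Gamma_l\ge1$. Let
\[
W=\sum_{i:\,M_\tau(i)\ge7}p(i)e^{M_\tau(i)}.
\]

\emph{Case 1: $W\ge\eps$.} For $k$ with $M_\tau(k)\ge7$, let $s_k$ be the last time with $M_{s_k}(k)\le M_\tau(k)-6$. Then $\tilde M_{s_k}(k)\ge M_\tau(k)-6.2$, so
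\[
\sum_{s\le s_k}\Delta A_s(k)\ge p(k)\big(e^{M_\tau(k)-6.2}-1\big)\ge e^{-7}p(k)e^{M_\tau(k)}.
\]
The increments $\Delta A_s(i)$ with $s\le\tau$ sum to $\Lambda_\tau-1<3$. So any given pair $(s,k)$ with $s\le\tau$ is the recruited pair with probability at least $e^{-3}\Delta A_s(k)$. With probability at least $e^{-10}W$, therefore, some expert $k$ as above is recruited by time $s_k$. In that event $y(k)$ subsequently rises by at least $6$, and $\Gamma_l\ge-2+3=1$.

\emph{Case 2: $W<\eps$.} Experts with $M_\tau(i)<7$ have $u(i)\le8$. The others contribute at most $3\eps$ to $\sum_ip(i)e^{u(i)}$. Hence for every $z$,
\begin{equation}\label{eq:tail}
1\le3\eps+e^8\,p\{u\ge z\}+\sum_{i:\,u(i)<z}p(i)e^{u(i)}.
\end{equation}
For $z=-5\eps$ the last sum is at most $1-4\eps$. So $u(j_l)\ge-5\eps$ with probability at least $e^{-8}\eps$, which settles the pairs that are not good.

Now let $(b,\tau)$ be good. Then $\tau$ is late. Otherwise $M_\tau(i)\le D_{t^\circ}(i,b)$, and we would have
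\[
2<\Lambda_\tau\le e^{1/4}+2\beta e^7+W<2.
\]
If $p\{u<-1/16\}\le\beta/2$, then with probability at least $\beta/2$ both $D_\tau(i_l,j_l)>1/4$ and $u(j_l)\ge-1/16$. This gives $\Gamma_l\ge1/16$.

If instead $p\{u<-1/16\}>\beta/2$, take $z=\gamma$ in \eqref{eq:tail}. The last sum is at most $e^\gamma-\frac\beta2(1-e^{-1/16})\le1-\gamma$. So $u(j_l)\ge\gamma$ with probability at least $e^{-8}(\gamma-3\eps)\ge e^{-8}\eps$.
\end{proof}

\begin{lemma}\label{lem:profit}
The expected score of the algorithm in an epoch is at least $\gamma\big(\tfrac14-\Pr[\tau=H']\big)$.
\end{lemma}

\begin{proof}
Steps 1, 2, 3 and 5 never use the randomness of the duels, in this or any other epoch. Condition on their outcomes. The inputs of each duel are independent of its own randomness, so Theorem~\ref{thm:duel}(a) applies at time $\tau$. A stream passes through at most $2m$ duels, and $2mC_1\eta r=\eps$. The conditional expected score is therefore at least $\max_l\Gamma_l-\eps$.

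Given $(b,\tau)$, the $\Gamma_l$ are independent. By the choice of $m$, the bound of Lemma~\ref{lem:slot} holds for some $l$ with probability at least $1-\eps$. Since $\Gamma_l\ge-2$ always,
\[
\E\max_l\Gamma_l\ge\gamma\Pr[(b,\tau)\text{ is good}]-7\eps\ge\gamma\big(\tfrac12-\Pr[\tau=H']\big)-7\eps.
\]
The lemma follows from $8\eps=\gamma/4$.
\end{proof}

\subsection{The Sensitivity of an Epoch}

Now let the costs be independent across rounds. Regard $b$, and the starting times of the phase and the epoch, as fixed.

\begin{lemma}\label{lem:weights}
For every $i$, we have $\E|p(i)-\bar p(i)|\le C\eta\sqrt T\,\bar p(i)$. For every $t\le H'$ with $\bar\Lambda_{t-1}<3$,
\[
\sum_i\E\var_t\big(A(i)-\bar A(i)\big)\le C\eta\sqrt T.
\]
\end{lemma}

\begin{proof}
Write $p(i)=\bar p(i)X_i/Z$. Here $X_i=e^{-\eta\Xi_i}$, where $\Xi_i$ is the centered cost of $i$ in the earlier epochs of the phase, and $Z=\sum_j\bar p(j)X_j$. Fact~\ref{fact:hoeff} gives the $L^2$ bounds $\|X_i-1\|_2\le C\eta\sqrt T$ and $\|1/X_i\|_2\le C$. By convexity the same bounds hold for $Z$. The first claim follows from $\E|X_i/Z-1|\le\|X_i-Z\|_2\|1/Z\|_2$.

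For the second claim, fix $i$ and drop it from the notation. Let $\xi$ be the noise of the noisy path $y/\eta$, and put $f=e^{\tilde M}$. Along the interpolation,
\[
\var_t(\dot f)\le\sum_{s\le t}e^{M_s}|\Delta\dot{\tilde M}_s|+\eta\|\xi\|_\infty e^{M_t}.
\]
The times $s\ge1$ with $\lfloor M_s\rfloor=j$ form an interval, over which $M$ rises by at most $2$. By Lemma~\ref{lem:moves} with $k_0=1$, the moves of $\tilde M$ in this interval form a $C$-thin set. It remains $C$-thin after we add the preceding move and apply the map $\last$ of the running maximum $M$. By \eqref{eq:follow} and Lemma~\ref{lem:thin}, the interval contributes at most $Ce^j\eta\|\xi\|_H$ to the sum.

Sum over $j\le M_t\le\bar M_t+\eta\|\xi\|_\infty$ and integrate over $\lambda$. By Cauchy--Schwarz, Lemma~\ref{lem:thin} and Fact~\ref{fact:hoeff},
\[
\E\var_t(f-\bar f)\le C\eta e^{\bar M_t}\,\E\big[e^{\eta\|\xi\|_\infty}(\|\xi\|_H+\|\xi\|_\infty)\big]\le C\eta\sqrt T\,e^{\bar M_t}.
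\]
Finally, $A-\bar A=p(f-\bar f)+(p-\bar p)\bar f$. The weight $p$ is independent of $f$, since they use disjoint rounds. So expert $i$ contributes at most $C\eta\sqrt T\,\bar p(i)e^{\bar M_t(i)}$. Sum over $i$ using \eqref{eq:mass}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
\emph{Regret analysis.} Within a phase the quantities $\Phi$ telescope. Their sum is at most the cost of any fixed expert in that phase, plus $L/\eta$. At most $\lceil T/H\rceil\le L$ epochs end with $\tau=H'$. Let $\nu^*$ be the last phase, and let $N_\nu$ be the number of epochs in phase $\nu$. By Lemma~\ref{lem:profit}, the expected regret is at most
\[
\E\sum_{\nu=0}^{\nu^*}\frac{2^\nu K}{L}\Big(2L-\frac{\gamma N_\nu}4\Big).
\]
A phase $\nu<\nu^*$ has $N_\nu\ge16L/\gamma$ and contributes at most $-2^{\nu+1}K$. The last phase contributes at most $2^{\nu^*+1}K$. The total is at most $2K$.

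\emph{Replicability analysis.} Some duel position is in scout mode with probability at most $4m\alpha=\rho/2$. Condition on this not happening. We compare the run on $S$ with the \emph{reference run} on the mean sequence $\bar S$, using the same randomness.

List the items that a run produces, epoch by epoch. Within an epoch, list the $2m+1$ samples, then $\tau$, then the recruitments up to time $\tau$, and then the streams of the duels up to time $\tau$, each after its inputs. Every item is a function of the costs, the earlier items and its own fresh randomness.

If the runs differ, consider the first item that differs. Its function, given the \emph{reference} values of the earlier items, takes different values on $S$ and $\bar S$. Those reference values are independent of $S$ and of the item's own randomness. In a union bound over the items, we may therefore treat the earlier items as constants.
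\begin{enumerate}
\item A sample differs with probability at most $\E\|p-\bar p\|_1\le C\eta\sqrt T$, by Fact~\ref{fact:cs} and Lemma~\ref{lem:weights}.
\item Let $t_1$ be the first time with $\bar\Lambda_{t_1}\ge3$, or $H'$ if there is none. The reference epoch ends by $t_1$. We have $\Lambda_0=\bar\Lambda_0$ and $\var_{t_1}(\bar\Lambda)\le3$. By Lemma~\ref{lem:switch} and \eqref{eq:compose}, $\tau$ differs with probability at most $C\,\E\var_{t_1}(\Lambda-\bar\Lambda)\le C\eta\sqrt T$.
\item A recruitment differs only if some $E^l_{t,i}$ with $t\le t_1$ lies between $\Delta A_t(i)$ and $\Delta\bar A_t(i)$. By Lemma~\ref{lem:weights}, this has probability at most $C\eta\sqrt T$.
\item With its input streams fixed, a duel sees a noisy path, which we pad with zero increments after $\tau$. It differs with probability at most $C\sqrt H/w$, by Theorem~\ref{thm:duel}(b).
\end{enumerate}
A phase has $O(L)$ items. By \eqref{eq:params}, the total is at most $\sum_\nu C2^{-\nu}\rho/C_2$, which is at most $\rho/4$ for large $C_2$. The same holds for $S'$. The runs on $S$ and $S'$ therefore differ with probability at most $\rho/2+\rho/4+\rho/4$.
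\end{proof}

\subsection{Application to Online Linear Optimization}

\begin{corollary}\label{cor:olo}
Online linear optimization has an adversarially $\rho$-replicable algorithm with regret
\[
O\Big(D\rho^{-2}\min\big\{\sqrt T\,d^2\log^2(2T),\ T^{5/6}\log^{2/3}(2d)\big\}\Big).
\]
\end{corollary}

\begin{proof}
Fix $a_0\in\mathcal A$ and $\delta\in(0,1]$. Classify each action $a$ by rounding the coordinates of $(a-a_0)/(\delta D)$ toward zero. The result is an integer vector of $\ell_1$ norm at most $1/\delta$. So the number of classes is at most $n=\min\{(1+2/\delta)^d,(2d+1)^{1/\delta}\}$. Actions in one class have costs within $2\delta D$ of each other.

Apply Theorem~\ref{thm:upper} to one representative per class, with costs $\frac12+(a-a_0)\cdot c_t/(2D)$. The regret is $O(\delta DT+D\sqrt T\log^2n/\rho^2)$. Take $\delta=T^{-1/2}$ or $\delta=T^{-1/6}\log^{2/3}(2d)$. If the latter exceeds $1$, the second bound is trivial.
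\end{proof}

\section{Lower Bounds for Replicable Regret Minimization}

In both constructions we draw the distributions $\mathcal D_t$ at random before play starts. Replicability holds for every outcome of this draw, so it also holds on average. Notation from the earlier sections is reused with new meanings.

\subsection{Repeated Selection}

\begin{theorem}\label{thm:sel}
If $n\ge e^{40}$ and $\rho\le1/10$, then $K^*(T,n,\rho)=\Omega(\min\{T,K_{\rm sel}\})$.
\end{theorem}

\begin{proof}
\emph{The instance.} Use $k=\min\{T,\lfloor\frac14\log_2n\rfloor\}$ stages of $B=\lfloor T/k\rfloor$ rounds each. Leftover rounds have zero costs. Let $\Lambda=\frac14\ln n\ge10$, and let $a\in(0,1/4]$ be chosen later. Draw independent $\theta_1,\dots,\theta_n\in[0,a]$ with density proportional to $e^{-\Lambda\theta/a}$.

Let $A_1=[n]$, and form $A_{j+1}$ by keeping each element of $A_j$ independently with probability $1/2$. In stage $j$, an expert $i\in A_j$ has independent Bernoulli$(\frac12-\theta_i)$ costs. All other experts have cost $\frac12$. By \emph{reward} we mean $\frac12$ minus the cost, counted over the $k$ stages.

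We have $\Pr[\theta_i\ge0.9a]\ge e^{-\Lambda}=n^{-1/4}$ and $\Pr[i\in A_k]\ge n^{-1/4}$. With probability at least $1-e^{-\sqrt n}$, some expert has both properties. The expected reward of the best expert is thus at least $0.8akB$. We show that the algorithm earns at most $0.6akB$.

\emph{A smooth indicator of the likely actions.} Fix $R$ and the sets $A_j$. Let $\rho(\theta)$ be the conditional probability that two runs disagree, so that $\E\rho(\theta)\le\rho$. Fix a stage $j$, and let $z$ range over action sequences for the first $j$ stages. Let $P_z(\theta)$ be the probability that the algorithm plays $z$. Let $\delta_{z,l}(\theta)$ be the probability that it first departs from $z$ in stage $l\le j$. Note that $1-\max_zP_z\le1-\sum_zP_z^2\le\rho(\theta)$.

Put $\epsilon_s=2^{-s/2}/16$, so that $\sum_{s\ge0}\epsilon_s<1/4$, and define
\[
g_z=\Big(1-4\sum_{l\le j}(\delta_{z,l}-\epsilon_{j-l})^+\Big)^+.
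\]
If $g_z>0$, then $P_z>1/2$. So at most one $g_z$ is positive, and $\sum_zg_z\le1$. Also $g_z\ge1-4(1-P_z)$. Applying this to the most likely $z$ gives
\begin{equation}\label{eq:soft}
\sum_z(P_z-g_z)^+\le4\rho(\theta).
\end{equation}

\emph{Integration by parts.} Let $g\ge0$ be Lipschitz in $\theta$. Integrate it against the derivative of $\theta_ie^{-\Lambda\theta_i/a}$, and drop the boundary term at $a$, which has a favorable sign. This gives
\[
\E_\theta[g\,\theta_i]\le\frac a\Lambda\,\E_\theta g+\frac{a^2}\Lambda\,\E_\theta|\partial_ig|.
\]
Given $\theta$, the expected reward in a round $t$ of stage $j$ is $\sum_zP_z\theta_{z_t}\one\{z_t\in A_j\}$. By \eqref{eq:soft}, its overall expectation is at most
\begin{equation}\label{eq:round}
4\rho a+\frac a\Lambda+\frac{a^2}\Lambda\,I_t,\qquad\text{where}\quad I_t=\E\sum_z\one\{z_t\in A_j\}\,|\partial_{z_t}g_z|.
\end{equation}

\emph{Old failures are of little use.} Suppose some action sequence $z^{(l)}$ for the first $l$ stages has probability above $1/2$ at $\theta$. Let $\delta_l$ and $G_l\in\mathbb R^n$ be the value and the gradient at $\theta$ of the function $\delta_{z^{(l)},l}$, with $z^{(l)}$ held fixed. If there is no such sequence, set both to zero. These quantities depend only on $R$, $\theta$ and $A_1,\dots,A_l$.

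The sequences $z^{(l)}$ extend one another. Hence $\sum_l\delta_l$ is the probability of departing from the longest of them, and $\sum_l\delta_l\le\rho(\theta)$.

The derivative in $\theta_i$ of the probability of an event is the expectation of its indicator times the score $\partial_i\ln(\text{likelihood})$. The scores of different experts are orthogonal, and each has second moment at most $6T$. Bessel's inequality gives $\|G_l\|_2^2\le6T\delta_l$.

Almost everywhere, the gradient of $g_z$ vanishes unless $g_z>0$, and then the prefixes of $z$ are the $z^{(l)}$. Therefore
\[
I_t\le4\sum_{l\le j}\E\Big[\one\{\delta_l>\epsilon_{j-l}\}\Big(\sum_{i\in A_j}G_l(i)^2\Big)^{1/2}\Big].
\]
Given $R,\theta,A_1,\dots,A_l$, each expert lies in $A_j$ with probability at most $2^{-(j-l)}$. Use Jensen's inequality, and then $\sqrt\delta\le\delta/\sqrt\epsilon$ for $\delta>\epsilon$:
\[
I_t\le4\sqrt{6T}\sum_{l\le j}\frac{2^{-(j-l)/2}}{\sqrt{\epsilon_{j-l}}}\,\E\delta_l
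=16\sqrt{6T}\sum_{l\le j}2^{-(j-l)/4}\,\E\delta_l.
\]
Summing over all rounds gives $\sum_tI_t\le C_3B\sqrt T\rho$ for an absolute constant $C_3$.

\emph{Conclusion.} Choose $a=\min\{1/4,\ k\Lambda/(10C_3\rho\sqrt T)\}$. By \eqref{eq:round}, the algorithm earns at most $(0.4+0.1+0.1)akB$. Its expected regret is at least $0.2akB\ge aT/10$. If $k=T$, this is $\Omega(T)$. Otherwise $k\Lambda=\Omega(L^2)$, and it is $\Omega(\min\{T,K_{\rm sel}\})$.
\end{proof}

\begin{remark}
With $k=1$ the costs are iid. In the same range of $n$ and $\rho$, the proof then shows that iid $\rho$-replicable algorithms have regret $\Omega(\min\{T,\sqrt T\log n/\rho\})$. So the factor $\log n$ in the iid upper bound of \cite{ABB} is necessary.
\end{remark}

\subsection{Random Trends}

We need a form of the coin bound of \cite{ILPS} that is linear in the advantage of the algorithm.

\begin{lemma}\label{lem:coin}
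Let $g\ge1$ be an integer and $0<a\le\min\{1/2,\ g/(2\sqrt B)\}$. Let $\theta$ be uniform on $\{ai/g:i=-g,\dots,g\}$. Given $\theta$, let $X,X'\in\{\pm1\}^B$ have independent entries of mean $\theta$. For all $f,f':\{\pm1\}^B\to\{\pm1\}$,
\[
\E[\theta f(X)]\le24ag\Pr[f(X)\ne f'(X')].
\]
\end{lemma}

\begin{proof}
Let $F(\theta)=\E[f(X)\mid\theta]$ and $d(\theta)=\Pr[f(X)\ne f(X')\mid\theta]$. Then $\E[\,|f(X)-F(\theta)|\mid\theta]=2d(\theta)$.

For neighboring grid points $\theta,\theta'$, the laws of $X$ have KL divergence at most $\frac43B(a/g)^2\le\frac13$. By Pinsker's inequality they share mass at least $1/2$. Integrating the triangle inequality over the shared mass gives
\[
\tfrac12|F(\theta)-F(\theta')|\le2d(\theta)+2d(\theta').
\]
Thus $\max F-\min F\le8\sum_\theta d(\theta)\le24g\,\E d$. Since $\E\theta=0$, we get $\E[\theta F(\theta)]\le12ag\,\E d$. Finally, comparing two independent evaluations of $f$ with a third, independent evaluation of $f'$ shows that $\E d\le2\Pr[f(X)\ne f'(X')]$.
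\end{proof}

\begin{theorem}\label{thm:trend}
If $n\ge2$ and $\rho\le1/216$, then $K^*(T,n,\rho)=\Omega(\min\{T,K_{\rm trend}\})$.
\end{theorem}

\begin{proof}
Let $\ell=\min\{T,\lfloor\log_2n\rfloor\}$. Label the experts by $\{\pm1\}^\ell$, using every label at least once. For an integer $1\le k\le\min\{T/\ell,\ 1/(81\rho^2)\}$, put
\[
B=\Big\lfloor\frac T{k\ell}\Big\rfloor,\qquad g=\Big\lfloor\frac{\ell\sqrt k}{216\rho}\Big\rfloor,\qquad a=\min\Big\{\frac12,\frac g{2\sqrt B}\Big\}.
\]
Use $\ell$ segments, each made of $k$ blocks of $B$ rounds. Leftover rounds have zero costs. Every block has its own independent $\theta$ and signs $X_t$, drawn as in Lemma~\ref{lem:coin}. In segment $s$, an expert with label $e$ has cost $(1-e_sX_t)/2$. Let $f_t$ be the relevant bit of the expert chosen in round $t$. Twice the regret equals
\[
\sum_s\Big|\sum_{t\in\text{segment }s}X_t\Big|-\sum_tf_tX_t.
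\]
Since $\E|\theta|\ge a/2$, Jensen's inequality and Fact~\ref{fact:khin} show that the first sum has expectation at least $aB\ell\sqrt k/3$.

Consider two runs with the same $R$ and the same values of $\theta$. Condition on $R$ and on everything drawn in either run before block $j$. Let $h_j$ be the conditional probability that the runs disagree in block $j$. For $t$ in this block, $f_t$ is independent of $X_t$ given $\theta$. By Lemma~\ref{lem:coin}, the conditional expectation of $f_tX_t$ is at most $\min\{a,\ 24agh_j\}$.

Let $J_j$ indicate that the runs agree before block $j$. Replicability gives $\sum_j\E[J_jh_j]\le\rho$ and $\E[1-J_j]\le\rho$. Hence
\[
\E\sum_tf_tX_t\le24agB\rho+\rho aBk\ell\le\tfrac29\,aB\ell\sqrt k.
\]
The expected regret is therefore at least
\[
\frac{aB\ell\sqrt k}{18}=\Omega\Big(\min\Big\{\frac T{\sqrt k},\ \frac{\ell^{3/2}\sqrt{kT}}\rho\Big\}\Big).
\]
The two terms agree at $k^*=\rho\sqrt T/\ell^{3/2}\le T/\ell$. If $k^*<1$, take $k=1$ to get $\Omega(T)$. Otherwise $\ell=\lfloor\log_2n\rfloor$, and $k=\lfloor\min\{k^*,1/(81\rho^2)\}\rfloor$ gives $\Omega(K_{\rm trend})$.
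\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}, since regret never exceeds $T$. For the lower bound there are four cases.
\begin{enumerate}
\item If $n\ge e^{40}$ and $\rho\le1/216$, combine Theorems~\ref{thm:sel} and~\ref{thm:trend}.
\item If $n\ge e^{40}$ and $\rho>1/216$, then $K_{\rm trend}=O(K_{\rm sel})$, and Theorem~\ref{thm:sel} suffices.
\item If $n<e^{40}$ and $\rho\le1/216$, then $L=O(1)$. We have $\min\{T,\sqrt T/\rho\}\le\min\{T^{3/4}/\sqrt\rho,\sqrt T/\rho^2\}$, so Theorem~\ref{thm:trend} suffices.
\item Otherwise the claimed bound is $\Omega(\sqrt T)$. This holds for every algorithm, by Fact~\ref{fact:khin} applied to two groups of experts with costs $(1\pm X_t)/2$ for uniform signs $X_t$.\qedhere
\end{enumerate}
\end{proof}

\appendix
\section{Some Standard Facts}

\begin{fact}[Hoeffding's maximal inequality \cite{Hoe}]\label{fact:hoeff}
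For a noisy path of length $H$ and $z>0$, we have $\Pr[\|\xi\|_\infty\ge z]\le2e^{-z^2/(2H)}$. Consequently $\E\|\xi\|_\infty^4\le CH^2$, and $\E e^{s\|\xi\|_\infty}\le C$ for $0\le s\le1/\sqrt H$.
\end{fact}

\begin{fact}[Correlated sampling \cite{KT,Hol}]\label{fact:cs}
There is a randomized procedure that takes a distribution $p$ on $[n]$ and outputs a sample from $p$, with the following property. Run on $p$ and $p'$ with the same randomness, it gives different outputs with probability at most $\|p-p'\|_1$.
\end{fact}

\begin{fact}[Khintchine's inequality \cite{Sza}]\label{fact:khin}
The sum of $k$ independent uniform signs has expected absolute value at least $\sqrt{k/2}$.
\end{fact}

\end{document}
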